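# A rank dichotomy for Newton-type methods in optimal control with polyhedral control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic optimal control problems with a causal, compact, smoothing control-to-state operator and pointwise constraints $Cu+Dy\le c$ that define a polyhedron with interior points. A point of the polyhedron is called regular if its active rows satisfy $\operatorname{rank}C_I=\operatorname{rank}(C_I,D_I)$. If the solution stays in a compact set of regular points, a semi-smooth Newton method converges locally superlinearly, even when the active constraints are linearly dependent.

Near every other point, fast convergence is impossible in the worst case. Take any deterministic method that accesses the operator only by solving linear systems containing it a bounded number of times, and any sequence that decays faster than all powers. Then there is one problem, with $C^\infty$ data and a Slater point, on which the error exceeds a multiple of this sequence at every step. The same lower bound holds for boundary control of the heat equation with a bottleneck constraint and an additional upper control bound, provided an arbitrarily small, unknown, smooth memory term is admitted.

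**Key words.** Optimal control, mixed control-state constraints, state constraints, semi-smooth Newton method, active set strategy, oracle complexity.

**AMS subject classifications.** 49M15, 49K20, 65K15, 90C60

## 1. Introduction

The subject of this paper is the minimization of
$$J(u)=\tfrac12\|Eu-y_d\|_H^2+\tfrac\nu2\|u-u_d\|_{L^2(\Sigma)}^2,\tag{1.1}$$
where the control $u:\Sigma\to\mathbb R^{n_u}$ and the state $y:\Sigma\to\mathbb R^{n_y}$ are linked by
$$y=Su+y_f\tag{1.2}$$
and obey finitely many inequalities
$$Cu+Dy\le c\qquad\text{a.e. on }\Sigma=(0,T)\times\Gamma .\tag{1.3}$$
The model case is Neumann boundary control of the heat equation with observation at the final time and the bottleneck constraint $0\le u\le c+\gamma y$. It takes the form (1.3) when $c+\gamma y|_\Sigma$ is used as the state variable.

For this case Rösch and Wachsmuth [13] proved local superlinear convergence of a semi-smooth Newton method, building on [7, 14]. Their proof needs the two active sets to be separated. They point out that it does not reach pointwise state constraints, and they leave more general constraints open. This raises the question of which constraints admit a fast Newton method in function space at all, if every reformulation of the optimality system is allowed.

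We answer this question in the worst case over the operators $S$. Let $P$ be the polyhedron defined by (1.3). We call a set $I$ of row indices *regular* if
$$\operatorname{rank}C_I=\operatorname{rank}(C_I,D_I).\tag{1.4}$$
A point of $P$ is regular if the set of rows active there is regular.

For pure control constraints all points are regular. For the bottleneck constraint all points are regular except the one where the two bounds meet. A point at which a pure state constraint is active is irregular. So is a point at which $u\le b$ and $u\le c+\gamma y$, $\gamma\neq0$, are both active, although this configuration is harmless for the existence of bounded multipliers, cf. [12].

We prove the following.

- If the solution stays in a compact set of regular points, a semi-smooth Newton method converges locally superlinearly (Theorem 3.3).
- Near any irregular point, no deterministic method that accesses $S$ only through linear systems of bounded width (Definition 4.1) converges linearly on all problems, not even locally. In fact no prescribed rate beyond the algebraic ones can be guaranteed, and this threshold is sharp (Theorem 4.5, Remark 4.6, Corollary 4.8).
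- The same lower bound holds for the problem of [13] with one additional bound $u\le b$, if the heat equation may contain an arbitrarily small, unknown, smooth memory term (Theorem 4.7).

The hard operator depends on the method. The lower bounds therefore say nothing about a method tailored to one completely known equation. They also do not cover randomized methods.

Known stability and convergence results for mixed constraints rest on separated active sets or on related constraint qualifications, see [1, 8, 13]. Affine control constraints are treated in [4], degenerate polyhedral projections in finite dimensions in [5], and necessary conditions under a constant rank hypothesis in [2]. On the negative side, Papadopoulos and Hintermüller [11] study the growth of iteration numbers under mesh refinement for one method, the primal-dual active set strategy.

Our lower bound uses the resisting oracle of Nemirovsky and Yudin [10]. The closest construction known to us is that of Kornowski and Shamir [9], who use a telescoping sum of rank-one matrices to bound from below the number of matrix-vector products needed for matrix games. Our operator has a similar shape. It must, however, withstand exact solutions of arbitrary linear systems, and a single smooth instance must do so for infinitely many steps.

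Section 2 derives the optimality system under (1.4), and Section 3 analyses the Newton method. The lower bounds are proved in Section 4. Section 5 discusses the elliptic eigenvalue case and the scope of the results.

**Assumptions.** The set $\Gamma$ is the boundary of a bounded $C^\infty$ domain $\Omega\subset\mathbb R^N$, $N\ge2$, and $Q=(0,T)\times\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|_q$ for the inner product of $L^2(\Sigma)$ and the norm of $L^q(\Sigma)$, and we set $U=L^2(\Sigma)^{n_u}$. The polyhedron $P$ has interior points, $\nu>0$, and $E$ maps $U$ boundedly into a Hilbert space $H$.

The operator $S$ is compact in $L^2$. There are $\delta>0$ and $p\in(2,\infty)$ such that $S$, $S^*$ and $E^*E$ are bounded from $L^q$ to $L^{q+\delta}$ for all $q\ge2$, and from $L^p$ to $L^\infty$. The functions $u_d$, $y_f$, $E^*y_d$ are bounded. Moreover, $S$ is causal in the sense that
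$$\|e^{-\tau t}Se^{\tau t}\|_{L^2\to L^2}\to0\qquad(\tau\to\infty).\tag{1.5}$$
Volterra integral operators with bounded kernels have these properties. For the heat equation, smoothing is [13, Theorem 2.1], compactness is standard, and (1.5) follows from the energy estimate and the trace inequality.

Finally, a feasible control exists. Hence there is a unique solution $\bar z=(\bar u,\bar y)$. The letter $\kappa$ denotes generic constants.

## 2. The optimality system

We write $z=(u,y)$ for primal vectors, $\eta=(\lambda,\mu)$ for dual vectors, and $x$ for points of $\Sigma$. For an index set $I$, let $V_I$ be the span of the rows $(C_i,D_i)$, $i\in I$, and let $F_I=\{z:C_Iu+D_Iy=c_I\}$. Condition (1.4) says that $V_I$ contains no vector $(0,\omega)\ne0$. In particular, subsets of regular sets are regular.

**Lemma 2.1.** *Let $I$ be regular. Then $D_I=-C_IG$ for some matrix $G$, and $\mu=-G^\top\lambda$ for all $(\lambda,\mu)\in V_I$. Moreover, all vectors $z,\eta$ satisfy*
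$$|z|+|\eta|\le\kappa\big(|u+\lambda|+|y|+\operatorname{dist}(z,V_I^\perp)+\operatorname{dist}(\eta,V_I)\big).\tag{2.1}$$

*Proof.* By (1.4), the range of $D_I$ lies in the range of $C_I$. This gives the first two claims. The right-hand side of (2.1) is a seminorm. If it vanishes, then $y=0$, $u=-\lambda$ and $0=z\cdot\eta=-|\lambda|^2$, so that $z=\eta=0$. Hence it is a norm. □

For $\varepsilon\ge0$ let $I_\varepsilon(x)=\{i:C_i\bar u(x)+D_i\bar y(x)\ge c_i-\varepsilon\}$. In Sections 2 and 3 we assume:

**(R)** For some $\varepsilon>0$, the set $I_\varepsilon(x)$ is regular for almost every $x$.

This holds if $\bar z$ takes its values in a compact set of regular points. Define
$$\mathcal V_\varepsilon=\{\eta\in L^2:\eta(x)\in V_{I_\varepsilon(x)}\text{ a.e.}\},\qquad\Lambda u=(u,Su),\qquad\Lambda^*\eta=\lambda+S^*\mu .$$
There are finitely many index sets, so $|\mu|\le\kappa|\lambda|$ a.e. for $\eta\in\mathcal V_\varepsilon$. Causality is used only to obtain the implication
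$$\eta\in\mathcal V_0,\quad\Lambda^*\eta=0\quad\Longrightarrow\quad\eta=0.\tag{2.2}$$
Indeed, for such $\eta$ the adjoint form of (1.5) gives $\|e^{\tau t}\lambda\|_2\le\frac12\|e^{\tau t}\lambda\|_2$ when $\tau$ is large.

**Lemma 2.2.** *For sufficiently small $\varepsilon>0$,*
$$\|\eta\|_2\le\kappa\|\Lambda^*\eta\|_2\qquad\forall\eta\in\mathcal V_\varepsilon .\tag{2.3}$$
*If $\mathsf P$ is the orthogonal projector onto $\mathcal V_\varepsilon$, then $\mathsf P\Lambda:U\to\mathcal V_\varepsilon$ has a bounded right inverse $\Psi$ that maps bounded functions to bounded functions.*

*Proof.* If (2.3) fails, there are $\varepsilon_j\to0$ and $\eta_j\in\mathcal V_{\varepsilon_j}$ with $\|\eta_j\|_2=1$ and $\Lambda^*\eta_j\to0$. Every weak accumulation point lies in $\bigcap_{\varepsilon>0}\mathcal V_\varepsilon=\mathcal V_0$ and vanishes by (2.2). Since $S^*$ is compact, $\lambda_j\to0$ strongly. Then also $\mu_j\to0$, a contradiction.

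By (2.3), $\mathsf P\Lambda\Lambda^*$ is coercive on $\mathcal V_\varepsilon$. Put $\Psi=\Lambda^*(\mathsf P\Lambda\Lambda^*)^{-1}$, and let $\mathsf P\Lambda\Lambda^*\eta=w$ with $w$ bounded. The projector $\mathsf P$ acts pointwise. Multiplying by $\eta(x)$ and using $|\eta|\le\kappa|\lambda|$, we find
$$|\eta|\le\kappa\big(|w|+|S^*\mu|+|S\Lambda^*\eta|\big).$$
Thus $\eta\in L^q$ implies $\eta\in L^{q+\delta}$. After finitely many steps $\eta\in L^p$, and then $\eta$ and $\Psi w=\Lambda^*\eta$ are bounded. □

We fix such an $\varepsilon$. Let $\Pi(q,y)$ be the Euclidean projection of $q$ onto $P(y)=\{u:(u,y)\in P\}$, and let $N_P(z)$ be the normal cone of $P$ at $z$.

**Theorem 2.3.** *Under (R), the solution $\bar z$ is bounded, and there is a bounded $\bar\eta=(\bar\lambda,\bar\mu)$ with $\bar\eta\in N_P(\bar z)$ a.e. and*
$$\bar u+\bar\lambda=\bar q:=u_d-\nu^{-1}E^*(E\bar u-y_d)-S^*\bar\mu .\tag{2.4}$$
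*In particular, $\bar u=\Pi(\bar q,\bar y)$.*

*Proof.* Let $d$ be a bounded control and $d'=d-\Psi\mathsf P\Lambda d$. Then $d'$ is bounded and $\mathsf P\Lambda d'=0$. Hence $\bar u+\tau d'$ is feasible for small $|\tau|$, and $(\nabla J(\bar u),d')=0$. With $\bar\eta=-\nu^{-1}\Psi^*\nabla J(\bar u)\in\mathcal V_\varepsilon$, density gives $\nabla J(\bar u)+\nu\Lambda^*\bar\eta=0$. This is (2.4).

Next let $w$ be bounded with $\bar z+w\in P$ a.e., and put $d=\Psi\mathsf Pw$. The rows in $I_\varepsilon(x)$ take the same values on $\Lambda d$ as on $w$, and the other rows have slack at least $\varepsilon$. So $\bar u+\tau d$ is feasible for small $\tau>0$, which gives $(\bar\eta,w)\le0$. Choose $w=\chi_B(z-\bar z)$, with $z$ in a countable dense subset of $P$ and $B$ any measurable set on which $\bar z$ is bounded. It follows that $\bar\eta\in N_P(\bar z)$ a.e.

Finally, (2.1) with $I=I_0(x)$ yields $|\bar z|+|\bar\eta|\le\kappa(1+|\bar q|+|\bar y|)$. Boundedness follows by bootstrapping, as in Lemma 2.2. □

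## 3. Semi-smooth Newton method

Given bounded functions $(q_k,y_k)$, let $I_k(x)$ be the set of rows active at the point $(\Pi(q_k,y_k),y_k)(x)$. We solve the linear system
$$\begin{gathered}(u,y)\in F_{I_k},\qquad(\lambda,\mu)\in V_{I_k}\qquad\text{a.e.},\\ y=Su+y_f,\qquad u+\lambda=q=u_d-\nu^{-1}E^*(Eu-y_d)-S^*\mu,\end{gathered}\tag{3.1}$$
and set $(u_{k+1},q_{k+1},y_{k+1})=(u,q,y)$.

This is the active set form of Newton's method for the projection formula of Theorem 2.3, in the spirit of [7, 13]. It uses only the normal vector $\eta$, because the multipliers of the individual rows need not be unique. A projection followed by a linearization along subspaces also underlies the method of Gfrerer and Outrata [6]. We put
$$e_k=\|q_k-\bar q\|_\infty+\|y_k-\bar y\|_\infty .$$

### 3.1. Analysis of the subproblems

For $F_I\neq\emptyset$ let
$$r_I(x)=\operatorname{dist}(\bar z(x),F_I)+\operatorname{dist}(\bar\eta(x),V_I),$$
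and abbreviate $r_k(x)=r_{I_k(x)}(x)$.

**Lemma 3.1.** *If $e_k$ is sufficiently small, then $I_k(x)$ is well defined, $I_k(x)\subset I_\varepsilon(x)$, and $r_k\le\kappa e_k$ a.e.*

*Proof.* Fix $x$, put $I=I_\varepsilon(x)$, and take $G$ from Lemma 2.1. Let $\Pi_0$ be the projection onto $\{v:C_Iv\le c_I\}$. The projection of $q$ onto $\{u:C_Iu+D_Iy\le c_I\}$ is
$$u'=Gy+\Pi_0(q-Gy).$$
It is Lipschitz continuous in $(q,y)$ and equals $\bar u$ at $(\bar q,\bar y)$.

At $(q,y)=(q_k,y_k)$, the point $z'=(u',y_k)$ therefore satisfies the rows outside $I$ strictly. Hence $u'=\Pi(q_k,y_k)$ and $I_k\subset I$. The vector $\lambda'=q_k-u'$ is a combination of the $C_i$, $i\in I_k$, so $\eta'=(\lambda',-G^\top\lambda')\in V_{I_k}$. Since $\bar\mu=-G^\top\bar\lambda$, we obtain $r_k\le|z'-\bar z|+|\eta'-\bar\eta|\le\kappa e_k$. □

**Theorem 3.2.** *If (R) holds and $e_k$ is sufficiently small, then (3.1) has a unique solution in $L^2$. This solution is bounded, and*
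$$e_{k+1}+\|u_{k+1}-\bar u\|_p\le\kappa\|r_k\|_p$$
*with $\kappa$ independent of $(q_k,y_k)$.*

*Proof.* System (3.1) is the optimality system for minimizing $J$ subject to $(u,y)\in F_{I_k}$. By (2.3) and $I_k\subset I_\varepsilon$, the constraint operator is surjective. So the solution and the multiplier $\eta$ exist and are unique. They are bounded by (2.1) and bootstrapping.

Let $\delta z=\Lambda\delta u$, $\delta\eta$ and $\delta q$ be the differences from the optimal quantities. Then
$$\operatorname{dist}(\delta z,V_{I_k}^\perp)+\operatorname{dist}(\delta\eta,V_{I_k})=r_k,\qquad\Lambda^*\delta\eta=-\delta u-\nu^{-1}E^*E\delta u .$$
By (2.3), $\|\delta\eta\|_2\le\kappa\|\delta u\|_2$. Splitting $\delta z$ and $\delta\eta$ along $V_{I_k}\oplus V_{I_k}^\perp$ gives
$$\|\delta u\|_2^2\le-(\delta\eta,\delta z)\le\|r_k\|_2\big(\|\delta\eta\|_2+\|\delta z\|_2\big)\le\kappa\|r_k\|_2\|\delta u\|_2 .$$
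Thus $w=|\delta q|+|\delta y|$ satisfies $\|w\|_2\le\kappa\|r_k\|_2$. Smoothing and (2.1) yield
$$\|w\|_\infty\le\kappa\big(\|\delta z\|_p+\|\delta\eta\|_p\big)\le\kappa\big(\|w\|_p+\|r_k\|_p\big).$$
We absorb $\|w\|_p\le\|w\|_2^{2/p}\|w\|_\infty^{1-2/p}$ by Young's inequality, and the claim follows. □

### 3.2. Convergence result

**Theorem 3.3.** *Let (R) hold. If $e_0$ is sufficiently small, then the iteration (3.1) is well defined, $e_k\to0$, and*
$$e_{k+1}+\|u_{k+1}-\bar u\|_p=o(e_k).$$

*Proof.* Let $r_*(x)\in(0,\infty]$ be the smallest positive value among the finitely many numbers $r_I(x)$, or $\infty$ if there is none. By Lemma 3.1, $r_k$ vanishes wherever $r_*>\kappa e_k$. Hence
$$\|r_k\|_p\le\kappa e_k\,|\{r_*\le\kappa e_k\}|^{1/p},$$
and the measure on the right tends to zero with $e_k$. Theorem 3.2 and induction complete the proof. □

## 4. Lower bounds

### 4.1. Newton-type methods

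Let $Y$ be a Banach space, and let $K\in\mathcal L(U,Y)$ be the part of the problem that is not known in advance. All other data are known and may be processed in any way.

**Definition 4.1.** A *step of width $m$* is an equation
$$M(K)z:=Lz+\sum_{i=1}^m\big(A_iKB_i+A_i'K^*B_i'\big)z=r.\tag{4.1}$$
Here $Z,Z'$ are Banach spaces, $r\in Z'$, and
$$L:Z\to Z',\quad B_i:Z\to U,\quad A_i:Y\to Z',\quad B_i':Z\to Y^*,\quad A_i':U\to Z'$$
are arbitrary bounded linear maps. An *answer* is a solution $z$. If $M(K)$ is not invertible, the message "singular" is also an answer.

A *method of width $m$* is a deterministic rule that chooses the $k$-th step from the first $k-1$ answers, and a control $u_k\in U$ from the first $k$ answers.

If several answers are possible, the lower bounds refer to the least favourable ones. For invertible systems there is no such choice.

Iteration (3.1) has width one for $K=S$. The definition also covers the Newton systems of barrier, penalty, Lavrentiev and augmented Lagrangian methods, quasi-Newton steps, and steps with integrals over level sets as in [15]. The coefficients may be nonlocal and may depend discontinuously on the whole history.

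We write $(f\otimes v)u=(v,u)f$. A *record* is a pair of finite-dimensional spaces $\mathcal U\subset U$ and $\mathcal M\subset Y^*$. A compact operator $R\in\mathcal L(U,Y)$ is *invisible* for the record if $R\,\mathcal U=0$ and $R^*\mathcal M=0$. The record *certifies* an answer for $K$ if this is also an answer for $K+R$ whenever $R$ is invisible.

If $z$ solves (4.1), any record containing all $B_iz$ and $B_i'z$ certifies the answer $z$. If $z\ne0$ lies in the kernel of $M(K)$, such a record certifies "singular".

**Lemma 4.2.** *Let a step of width $m$, an operator $K'$ and $v\in U$ be given. There are a space $\mathcal L_0\subset Y^*$ of dimension at most $3m^2$ and linear maps $\Phi_1,\dots,\Phi_{m^2}:Y\to Y^*$ with the following property. For every $g\in Y$ annihilated by $\mathcal L_0$, some answer for $K'-g\otimes v$ is certified by a record*
$$\big(\mathcal U,\ \mathcal L_0+\operatorname{span}\{\Phi_lg\}\big),\qquad\dim\mathcal U\le m .$$

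*Proof.* Let $M=M(K')$. If $M$ is not a Fredholm operator of index zero, then no compact perturbation of $M$ is invertible. The trivial record then certifies "singular". So let $M$ have index zero.

Suppose $\dim\ker M>m$. Choose $0\ne z\in\ker M$ with $(v,B_iz)=0$ for all $i$, and put $\mathcal L_0=\operatorname{span}\{B_i'z\}$ and $\Phi_l=0$. Then $z\in\ker M(K'-g\otimes v)$ for every $g$ annihilated by $\mathcal L_0$.

Suppose $\dim\ker M\le m$. Choose a linear map $M^-$ with $MM^-M=M$. The operator $M(K'-g\otimes v)$ has index zero, so there is a $z$ that either solves the step or is a nonzero element of its kernel. In both cases $Mz\in\operatorname{span}\{r,A_i'v,A_ig\}$. Since $z-M^-Mz\in\ker M$,
$$z\in Z_0+\operatorname{span}\{M^-A_ig\},\qquad Z_0=\ker M+\operatorname{span}\{M^-r,M^-A_i'v\}.$$
The space $Z_0$ does not depend on $g$ and has dimension at most $3m$. Take $\mathcal L_0=\sum_jB_j'Z_0$, and let the $\Phi_l$ be the maps $B_j'M^-A_i$. □

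### 4.2. A hidden chain of bottlenecks

The construction forces the coordinates $t_j=(v_j,u)$ of the control to obey $t_1\ge a_1$ and $t_j-t_{j-1}\ge a_j-a_{j-1}$. Each of these inequalities is hidden among many slack ones, in such a way that a linear step uncovers at most one link of the chain.

All functions in this subsection depend on time only and are regarded as functions on $\Sigma$. Fix $m$ and a positive sequence $(\rho_k)_{k\ge0}$ that is *rapidly decreasing*, meaning $k^q\rho_k\to0$ for every $q$. For $\theta\in(0,1]$ put
$$a_0=0,\qquad a_j=\frac{\theta^2}j\sup_{i\ge j}i\rho_{i-1},\qquad\epsilon_j=\Big(\sum_{i\ge j}a_i\Big)^{1/2}\qquad(j\ge1).$$
Both sequences decrease rapidly. Since $ja_j$ is nonincreasing for $j\ge1$,
$$a_{k+1}\ge\theta^2\rho_k,\qquad a_{j-1}-a_j\ge a_{j-1}/j\quad(j\ge2).\tag{4.2}$$

Let $s=m^2+1$ and $n_j=8m^2sj^2+s$. Fix compact intervals $\mathcal I',\mathcal I''\subset(0,T)$, with $\mathcal I'$ to the left of $\mathcal I''$. Choose disjoint subintervals $\mathcal I_j'\subset\mathcal I'$ and $\mathcal I_j''\subset\mathcal I''$ of length proportional to $j^{-2}$.

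Divide each of these subintervals into $n_j$ equal parts. In every part place a rescaled copy of one fixed smooth bump with values in $[0,1]$. The bumps in $\mathcal I_j''$ are called $\phi_{j,i}$. Set
$$h_1=\epsilon_1(\phi_{1,1}-\phi_{1,2}),\qquad g_1=0,\qquad\sigma=-a_1h_1+\sum_{j\ge2}\epsilon_j(a_{j-1}-a_j)\sum_i\phi_{j,i}.$$
None of these objects depends on the method.

We need an elementary fact about bases of maximal volume. Such bases go back to Auerbach and are called barycentric spanners in [3].

**Lemma 4.3.** *Among $dq+s$ vectors in $\mathbb R^d$ there are $s$ vectors, each of which is a combination of the remaining $dq$ vectors with coefficients of modulus at most $1/q$.*

*Proof.* From the vectors, choose a basis of their span with maximal volume and remove it. Do this $q$ times. At least $s$ vectors are left. By Cramer's rule, each of them is a combination of each removed basis with coefficients in $[-1,1]$. Average the $q$ representations. □

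Now let $K_0\in\mathcal L(U,Y)$ be given, together with two linear maps on smooth functions of time. The first, $v\mapsto\hat v\in U$, is an $L^2$-isometry. The second, $f\mapsto\tilde f\in Y$, is continuous for the $C^1$-norm.

**Proposition 4.4.** *For every method of width $m$ there are orthonormal functions $v_j$ supported in $\mathcal I_j'$ and functions $h_j,g_j$ supported in $\mathcal I_j''$, all of mean zero and with $|h_j|,|g_j|\le\epsilon_j$, such that*
$$R=\sum_{j\ge1}(h_j-g_{j+1})\otimes v_j,\qquad v=\sum_{j\ge1}a_jv_j,\qquad w=\sigma+Rv$$
*have the following properties.*

1. *The kernel of $R$ and the functions $v,\sigma$ are smooth. Each of their $C^r$-norms is $O(\theta)$, uniformly over all methods.*
2. *On $\mathcal I_j''$ we have $0\le w\le2\epsilon_ja_{j-1}$, and $w=0$ outside these intervals.*
3. *There is a bump $\phi_j$ among the $\phi_{j,i}$ on whose support $w=0$, $h_j=\epsilon_j\phi_j$ and, for $j\ge2$, $g_j=\epsilon_j\phi_j$.*
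4. *Applied to $K=K_0+\sum_j(\tilde h_j-\tilde g_{j+1})\otimes\hat v_j$, the method produces controls with $(u_k,\hat v_j)=0$ for all $j>k$.*

*Proof.* We proceed in rounds, starting from the trivial record. Before round $k$ we have an operator
$$K_{k-1}=K_0+\sum_{j<k}(\tilde h_j-\tilde g_{j+1})\otimes\hat v_j,$$
a function $h_k$, and a record $(\mathcal U_{k-1},\mathcal M_{k-1})$, with these properties:

- The record certifies the first $k-1$ answers for $K_{k-1}$.
- The space $\mathcal U_{k-1}$ contains $u_1,\dots,u_{k-1}$, and $\mathcal M_{k-1}$ annihilates $\tilde h_k$.
- The dimensions are at most $(m+1)(k-1)$ and $4m^2(k-1)$, respectively.

*Round $k$.* In the span of the bumps in $\mathcal I_k'$, choose $v_k$ of norm one and mean zero with $\hat v_k\perp\mathcal U_{k-1}$. The earlier answers determine the $k$-th step. Apply Lemma 4.2 to this step, to $K'=K_{k-1}+\tilde h_k\otimes\hat v_k$ and to $\hat v_k$.

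Let $j=k+1$. Consider the conditions that a function $f$ has mean zero and that $\mathcal M_{k-1}+\mathcal L_0$ annihilates $\tilde f$. They are given by at most $d=4m^2j$ linear functionals. Apply Lemma 4.3, with $q=2sj$, to the values of these functionals on the bumps $\phi_{j,i}$. We obtain a set $\mathcal E$ of $s$ indices and functions
$$f_e=\epsilon_j\Big(\phi_{j,e}-\sum_{i\notin\mathcal E}c_{ei}\phi_{j,i}\Big),\qquad|c_{ei}|\le\frac1{2sj}\qquad(e\in\mathcal E),$$
that satisfy all the conditions. Put
$$h_j=\sum_{e\in\mathcal E}f_e,\qquad g_j=\sum_{e\in\mathcal E}\beta_ef_e .$$
The equations
$$\langle\Phi_l\tilde g_j,\tilde h_j\rangle=0,\qquad l=1,\dots,m^2,\tag{4.3}$$
are linear and homogeneous in the $m^2+1$ numbers $\beta_e$. Take a nonzero solution and divide it by an entry of largest modulus. Then $|\beta_e|\le1$ for all $e$, and $\beta_{e_*}=1$ for some $e_*$. Set $\phi_j=\phi_{j,e_*}$.

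For $K_k=K'-\tilde g_j\otimes\hat v_k$, give the answer provided by Lemma 4.2. Enlarge the record by the record of that lemma and by the resulting control $u_k$. The difference $K_k-K_{k-1}$ is invisible for the old record, so the earlier answers remain certified. By (4.3), $\mathcal M_k$ annihilates $\tilde h_{k+1}$. The dimension bounds hold as well, and the round is complete.

*Properties 1 and 4.* The bumps of index $j$ have width of order $j^{-4}$. Hence
$$\|v_j\|_{C^r}\le\kappa j^{4r+2},\qquad\|h_j\|_{C^r}+\|g_j\|_{C^r}\le\kappa\epsilon_jj^{4r}.$$
This gives property 1 and shows that the series for $K$ converges in the operator norm. The records increase, so $K-K_k$ is invisible for the $k$-th record. Thus every answer we gave is an answer for $K$. For $j>k$ we have $\hat v_j\perp\mathcal U_k\ni u_k$, which is property 4.

*Properties 2 and 3.* We have $Rv=\sum_j(a_jh_j-a_{j-1}g_j)$. Hence $w=0$ on $\mathcal I_1''$, and we take $\phi_1=\phi_{1,1}$.

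For $j\ge2$ and $e\in\mathcal E$, the coefficient of $\epsilon_j\phi_{j,e}$ in $w$ is $a_{j-1}(1-\beta_e)\ge0$. It vanishes for $e=e_*$. For $i\notin\mathcal E$, the coefficient is at least
$$a_{j-1}-a_j-\frac{a_j+a_{j-1}}{2j}\ge0$$
by (4.2). All coefficients are at most $2a_{j-1}$. □

Property 3 provides the multipliers. For any numbers $0\le m_j\le2\epsilon_j^2$, the function
$$\mu=\sum_j\frac{m_j\,\phi_j}{\epsilon_j\|\phi_j\|_2^2}\tag{4.4}$$
satisfies
$$0\le\mu\le\kappa\theta,\qquad\mu w=0,\qquad R^*\mu=\sum_j(m_j-m_{j+1})v_j .\tag{4.5}$$

### 4.3. Irregular points

Here the unknown operator is $K=S$, and $Y=C(\bar\Sigma)^{n_y}$. A Slater point is a control that satisfies (1.3) with uniformly positive slack.

**Theorem 4.5.** *Let $z_0=(u_0,y_0)\in P$ be irregular and let $W$ be a neighbourhood of $z_0$. Let $m\ge1$, and let $(\rho_k)$ be rapidly decreasing. Then there are smooth $u_d,y_f$ and a number $c_0>0$ with the following property. For every method of width $m$ there is a Volterra operator $S$ with $C^\infty$ kernel such that problem (1.1)–(1.3) with $E=0$ has a Slater point, its solution takes values in $W$, and*
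$$\|u_k-\bar u\|_2\ge c_0\rho_k\qquad\text{for all }k\ge1.\tag{4.6}$$

*Proof.* We may discard zero rows of $(C,D)$ and assume that $W$ is an open ball.

*Step 1: a kink.* Let $I$ be the active set at $z_0$, and put $(\lambda_0,\mu_0)=\sum_{i\in I}(C_i,D_i)$. Since $I$ is irregular, $V_I$ contains a vector $(0,\omega)\ne0$. After scaling $\omega$, both vectors $(\lambda_0,\mu_0\pm\omega)$ lie in $N_P(z_0)$.

Choose an interior point $z_1=z_0+(d,e)\in W$ of $P$ with $\omega_0:=|\omega\cdot e|>0$. With $q_0=u_0+\lambda_0$ define
$$\varphi(\tau)=\tfrac12\operatorname{dist}\big(q_0,P(y_0+\tau e)\big)^2\in[0,\infty].$$
This function is convex and is finite on $[0,1]$. For $u\in P(y_0+\tau e)$,
$$\tfrac12|u-q_0|^2\ge\tfrac12|\lambda_0|^2-\lambda_0\cdot(u-u_0)\ge\tfrac12|\lambda_0|^2+\tau(\mu_0\pm\omega)\cdot e .$$
Hence $\Pi(q_0,y_0)=u_0$, and $\partial\varphi(0)$ contains an interval of length $2\omega_0$.

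The map $\tau\mapsto\Pi(q_0,y_0+\tau e)$ is the solution map of a strictly convex parametric quadratic program, so it is continuous and piecewise affine on $[0,1]$. Therefore there are $\alpha,\beta$ and $\tau_0>0$ with
$$\varphi(\tau)=\varphi(0)+\alpha\tau+\tfrac\beta2\tau^2\ \text{ on }[0,\tau_0],\qquad[\alpha-2\omega_0,\alpha]\subset\partial\varphi(0).\tag{4.7}$$

*Step 2: the data.* Let $t_0=T/5$. Take $\mathcal I'\subset(0,t_0)$ and $\mathcal I''\subset(4t_0,T)$, and choose smooth functions of time as follows:

- $v_0$ has norm one, mean zero and support in $(0,t_0)\setminus\mathcal I'$.
- $\phi_0\ne0$ has values in $[0,1]$ and support in $(4t_0,T)\setminus\mathcal I''$.
- $\zeta$ is nondecreasing, equals $0$ up to $2t_0$ and equals $1$ from $3t_0$ on.
- $\vartheta$ is nondecreasing, equals $0$ up to $3t_0$ and equals $1$ from $4t_0$ on.

Let $\hat v=(v,0,\dots,0)$, $\tilde f=fe$ and $K_0=\tilde\zeta\otimes\hat v_0$. Set
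$$(u^*,y^*)=z_1-\zeta(d,e),\qquad y_f=y^*+\sigma e,\qquad u_d=u^*+\vartheta\lambda_0+\pi_0\hat v_0,$$
where $\pi_0=\alpha(\vartheta,1)-\omega_0(\phi_0,1)$. Every smallness condition on $\theta$ below is independent of the method.

Given a method, let $S=K$ be the operator of Proposition 4.4. If $u^1$ denotes the first component of $u$, the state of $u$ is $y^*+\tau_ue$ with
$$\tau_u=\sigma+(v_0,u^1)\zeta+Ru^1 .$$
The control $u^*+\varrho(\hat v_0+\zeta d)$ produces the pair
$$z_1-(1-\varrho)\zeta(d,e)+(\varrho\hat v_0,\sigma e).$$
For a small fixed $\varrho>0$ and small $\theta$, this pair stays in a compact subset of the interior of $P$. So a Slater point exists.

*Step 3: the solution.* Define
$$\bar u=u^*+\hat v\ \text{ for }t<4t_0,\qquad\bar u=\Pi(q_0,y_0+we)\ \text{ for }t\ge4t_0 .$$
The function $u^*$ is constant on $(0,t_0)$ and the $v_j$ have mean zero, so $\tau_{\bar u}=w$. For small $\theta$ we have $w<\tau_0$, and $(\bar u,\bar y)$ takes values in $P\cap W$.

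Define $\mu$ by (4.4) with
$$m_j=\epsilon_j^2+\beta\sum_{i\ge j}(w,h_i-g_{i+1}).$$
By property 2, the sum has modulus at most $\kappa\sum_{i\ge j}\epsilon_i^2a_{i-1}\le\kappa\theta^2\epsilon_j^2$. So $0\le m_j\le2\epsilon_j^2$ for small $\theta$, and (4.5) gives $R^*\mu=v+\beta R^*w$. Put
$$\xi=\alpha\vartheta+\beta w-\mu-\pi\phi_0,$$
where the number $\pi$ is determined by $(\xi,\zeta)=\pi_0$. Then $\pi=\omega_0+O(\theta)$. Since $h_j$ and $g_j$ have mean zero, $R^*\xi=-v$.

We claim that, at every time $t>t_0$,
$$(\bar u-u_d)\cdot(u-\bar u)\ge\xi\,(\tau-w)\qquad\text{whenever }(u,y^*+\tau e)\in P.\tag{4.8}$$
For $t\ge4t_0$ and small $\theta$, (4.5) and (4.7) show that $\xi\in\partial\varphi(w)$. Thus $(\bar u,w)$ minimizes $\frac12|u-q_0|^2-\xi\tau$ over all such pairs $(u,\tau)$, and (4.8) is the associated variational inequality. For $3t_0\le t<4t_0$, (4.8) is $\vartheta$ times the variational inequality that expresses $\alpha\in\partial\varphi(0)$. For $t_0<t<3t_0$, both sides vanish.

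For $t<t_0$ we have $\bar u-u_d=\hat v-\pi_0\hat v_0$. Hence every feasible control $u$ satisfies
$$(\bar u-u_d,u-\bar u)\ge\big(v-\pi_0v_0+(\xi,\zeta)v_0+R^*\xi,\ u^1-\bar u^1\big)=0,$$
and $\bar u$ is optimal. Finally, property 4 and (4.2) give
$$\|u_k-\bar u\|_2\ge(\bar u-u_k,\hat v_{k+1})=a_{k+1}\ge\theta^2\rho_k .\qquad\square$$

**Remark 4.6.** The restriction to rapidly decreasing sequences is sharp. Let $\mathsf P_k$ project onto the first $k$ products of Legendre polynomials in $t$ and Laplace–Beltrami eigenfunctions on $\Gamma$, taken componentwise and ordered by the sum of their indices. For a smooth kernel, $\delta_k=\|S-S\mathsf P_k\|_{L^2\to L^\infty}$ decreases rapidly.

After $k$ steps a method knows $S\mathsf P_k$ and can return the solution $u_k$ of the problem with this operator. For large $k$, a convex combination with the Slater point, of weight $O(\delta_k)$, makes either solution feasible for the other problem. Strong convexity then gives $\|u_k-\bar u\|_2^2=O(\delta_k)$.

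### 4.4. The heat equation

We return to the problem of [13], with a constant $\gamma>0$, a memory term and one more bound:
$$\begin{gathered}\min\ \tfrac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_2^2,\\ y_t-\Delta y=Ku\ \text{ in }Q,\qquad\partial_ny=u\ \text{ on }\Sigma,\qquad y(0)=0,\\ 0\le u\le c+\gamma y,\qquad u\le b\qquad\text{on }\Sigma .\end{gathered}\tag{4.9}$$
Only $K$ is unknown, and $Y=C(\bar Q)$.

**Theorem 4.7.** *Let $T,\nu,\gamma,\varepsilon_0>0$, integers $m,r\ge1$ and a rapidly decreasing sequence $(\rho_k)$ be given. There are smooth positive functions $b,c$, a smooth $y_d$ and a number $c_0>0$ with the following property. For every method of width $m$ there is a Volterra operator $K$ with $C^\infty$ kernel and $\|K\|_{L^2(\Sigma)\to C^r(\bar Q)}\le\varepsilon_0$ such that nonnegative controls produce nonnegative states and (4.6) holds for problem (4.9).*

*The same is true if the mixed constraint is replaced by the state constraint $y\ge(b-c)/\gamma$ on $\Sigma$. If instead the bound $u\le b$ is deleted, then iteration (3.1) converges locally superlinearly for the same $K,c,y_d$.*

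*Proof.* Let $y[u]$ be the state for $K=0$. The map $u\mapsto y[u]$ preserves order, and $\int_\Omega y[u](T)=(u,1)$. Choose $t_0>0$ with $5t_0<T$ and $\gamma y[1]\le\frac14$ for $t\le5t_0$.

*Step 1: the operator.* Choose smooth functions of time $\zeta,\chi$ with values in $[0,1]$. Let $\zeta=1$ up to $2t_0$ and $\zeta=0$ from $3t_0$ on. Let $\chi$ have support in $(0,t_0)$ and equal $1$ on an open interval $\mathcal I_1$. Put
$$\ell(u)=(\chi,u)/|\Omega|,\qquad K_0u=\zeta'\big(y[\chi u]-\ell(u)\big).$$
The Neumann heat kernel is smooth for time differences of at least $t_0$. So $K_0$ has a smooth Volterra kernel, and $\|K_0\|_{L^2\to C^r}\le\kappa\|\chi\|_2$. We take the support of $\chi$ so short that this norm is at most $\varepsilon_0/2$ and that $\gamma\ell(2)\le\frac14$.

Use Proposition 4.4 with $\mathcal I'\subset\mathcal I_1$, $\mathcal I''\subset(3t_0,5t_0)$, $\hat v=v$ and $\tilde f=f'$, where $f'$ is regarded as a function on $Q$. Direct differentiation shows that the state belonging to the resulting operator $K$ is
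$$y=y[(1-\chi)u]+\zeta y[\chi u]+(1-\zeta)\ell(u)+Ru.\tag{4.10}$$
For small $\theta$ the norm bound on $K$ holds. Also $|Ru|\le\ell(u)$ for $u\ge0$, and $Ru$ is supported where $\zeta=0$. Hence $u\ge0$ implies $y\ge0$.

*Step 2: the data.* Choose a smooth function $b(t)\in[1,3]$ with $b=3$ on $\mathcal I'$ and $b=1$ outside $\mathcal I_1$. Let $u^*=\min(2,b)$. Then $Ru^*=0$. For $t\ge3t_0$, the state of $u^*$ is the smooth function
$$y^*=y[1-\chi]+\ell(u^*),$$
and $0\le\gamma y^*\le\frac12$ on $[3t_0,5t_0]$.

Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, supported in $(3t_0,5t_0)$ and equal to $1$ on $\mathcal I''$. Define $\mu$ by (4.4) with $m_j=\epsilon_j^2$, so that $R^*\mu=v$. The number $\beta=(\mu,1)/|\Omega|=O(\theta)$ does not depend on the method, because the bumps in $\mathcal I_j''$ are translates of each other. Set
$$c=4(1-\vartheta)+\vartheta(1-\gamma y^*)+\gamma\sigma,\qquad y_d=y^*(T)+\nu(2-\beta).$$
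We take $\theta$ so small that $c\ge\frac14$, $|v|\le1$ and $\beta+\mu/\gamma\le1$.

*Step 3: the solution.* Let $\bar u=u^*+v$. Then $0\le\bar u\le b$, and $\bar y=y^*+Rv$ for $t\ge3t_0$. Outside $(3t_0,5t_0)$ we have $c+\gamma\bar y\ge4>b$. Inside this interval, $\bar u=b=1$ and
$$c+\gamma\bar y-b=(1-\vartheta)(3+\gamma y^*)+\gamma w\ge0.$$
So $\bar u$ is feasible, and the mixed constraint is active wherever $\mu>0$.

Let $u$ be feasible with state $y$, and put $d=u-\bar u$. By (4.10), $\int_\Omega(y-\bar y)(T)=(d,1)$. Therefore
$$\nu^{-1}J'(\bar u)d=(\bar u-2+\beta,d).$$
Feasibility gives $(\mu,d/\gamma-(y-\bar y))\le0$. Moreover, (4.10) gives
$$(\mu,y-\bar y)=(\mu,y[(1-\chi)d])+\beta(\chi,d)+(v,d).$$
Combining these three relations, we obtain
$$\nu^{-1}J'(\bar u)d\ge\big(u^*-2+\beta(1-\chi)+\mu/\gamma,\ d\big)-\big(\mu,y[(1-\chi)d]\big).$$
The coefficient of $d$ in the first term is nonpositive. It is nonzero only where $\bar u=b$, and there $d\le0$. Also $(1-\chi)d\le0$. Hence both terms are nonnegative, and $\bar u$ is optimal. Since $(\bar u,v_{k+1})=a_{k+1}$, inequality (4.6) follows as before.

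*Step 4: the variants.* The state constrained problem has a smaller feasible set. This set contains $\bar u$, because $c+\gamma\bar y\ge b$. So the solution is the same.

If $u\le b$ is deleted, every feasible pair satisfies $c+\gamma y\ge\frac14$. For $\varepsilon<\frac18$, at most one of the two remaining constraints is $\varepsilon$-active at any point. Thus (R) holds, and Theorem 3.3 applies. □

The lower bounds also exclude fast local convergence.

**Corollary 4.8.** *Consider a method of width $m$ that depends, in addition, on a starting point in a separable metric space. In the setting of Theorem 4.5, and in that of Theorem 4.7, there are a problem and a dense set of starting points for which*
$$\liminf_{k\to\infty}\|u_k-\bar u\|_2^{1/k}\ge1 .$$
*In particular, for this problem there is no nonempty open set of starting points from which the method converges r-linearly.*

*Proof.* Let $x_0,x_1,\dots$ be a dense sequence of starting points. Interleave the corresponding runs, performing step $k$ of run $i$ at time $2^i(2k-1)$ and returning its iterate. This defines a single method of width $m$. Apply the theorems with $\rho_k=e^{-\sqrt k}$. The error of run $i$ after $k$ of its own steps is then at least $c_0\exp(-2^{(i+1)/2}\sqrt k)$. □

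## 5. Conclusions

Every point of $P$ falls into one of two classes. A regular point has a neighbourhood such that (3.1) converges locally superlinearly for all problems of Section 1 whose solution stays in it. Every neighbourhood of an irregular point contains the solution of a smooth problem on which a given method of fixed width fails to converge locally linearly. For two constraints on a scalar control with different slopes in $y$, regularity is exactly the separation used in [13].

### 5.1. Other state equations

For elliptic equations, [13, Section 5.1] notes that the Robin problems arising in the Newton step may be resonant. Sections 2 and 3 use only that $\Sigma$ has finite measure, and causality enters only through (2.2). This allows us to remove the spectral restriction.

Consider $-\Delta y+y=0$ in $\Omega$ with $\partial_ny=u$ on $\Gamma$ and tracking in $L^2(\Omega)$ of a bounded target. Impose $0\le u\le c+\gamma y$ with continuous $c>0$ and $\gamma\ge0$. Condition (R) holds by the maximum principle.

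Suppose that no constraint is active at the solution on some nonempty open part $\Gamma_0$ of $\Gamma$. If $\eta$ is as in (2.2), then $\lambda=-\psi|_\Gamma$, where $-\Delta\psi+\psi=0$ and $\partial_n\psi=\gamma\mu$. On $\Gamma_0$ we have $\lambda=\mu=0$, so $\psi$ has zero Cauchy data there. Unique continuation gives $\psi=0$, and hence $\eta=0$. Thus Theorem 3.3 holds in this case without any eigenvalue condition on $\gamma$.

### 5.2. Other methods

The lower bounds are worst-case statements. They leave room for fast convergence at irregular points under structural assumptions on the solution, such as a transversal meeting of the active sets. They also leave room for methods that use more of the state equation than its linear systems. For problem (4.9), Theorem 4.7 shows that an unconditional linear convergence theorem for a method of fixed width cannot be stable under small smooth memory terms. We have not decided whether (4.6) persists for randomized methods.

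## References

[1] W. Alt, R. Griesse, N. Metla, and A. Rösch. Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. *Optimization*, 59:833–849, 2010.

[2] R. Andreani, V. A. de Oliveira, J. T. Pereira, and G. N. Silva. A weak maximum principle for optimal control problems with mixed constraints under a constant rank condition. *IMA J. Math. Control Inform.*, 37, 2020.

[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74:97–114, 2008.

[4] J. C. De los Reyes and K. Kunisch. Optimal control of partial differential equations with affine control constraints. *Control Cybernet.*, 38, 2009.

[5] C. Ding, F. Feng, and X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.

[6] H. Gfrerer and J. V. Outrata. On a semismooth\* Newton method for solving generalized equations. *SIAM J. Optim.*, 31:489–517, 2021.

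[7] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2003.

[8] S. J. Jones, D. Liao-McPherson, and M. M. Nicotra. A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991, 2026.

[9] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[10] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[12] A. Rösch and F. Tröltzsch. On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints. *SIAM J. Control Optim.*, 46:1098–1115, 2007.

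[13] A. Rösch and D. Wachsmuth. Semi-smooth Newton method for an optimal control problem with control and mixed control-state constraints. Matheon preprint, Berlin.

[14] M. Ulbrich. Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.*, 13:805–842, 2003.

[15] D. Wachsmuth and G. Wachsmuth. Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829, 2025.
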